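# A Short Proof of the Optimal Learning Rates of FALKON

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FALKON algorithm of Rudi, Carratino and Rosasco matches the statistical accuracy of kernel ridge regression in roughly $n\sqrt n$ time and $n$ memory. Its analysis combines a study of the preconditioner with a separate theory of Nyström regression. We show that the second ingredient can be dropped: the inequality that makes the preconditioner effective also bounds the Nyström error, through one exact identity. The resulting proof uses only the conjugate gradient bound and two Bernstein inequalities. It gives both the basic and the fast rates, for uniform and leverage score sampling. We also show that the original statement of the basic rate omits a kernel-dependent factor in the number of centers, and is false without it.

## 1 Introduction

Kernel ridge regression (KRR) learns a nonlinear function from $n$ examples at the minimax rate [1], but it requires solving a dense $n\times n$ system. Nyström methods reduce this cost by restricting the solution to the span of $M\ll n$ kernel functions, and they can do so without losing accuracy [2, 3, 4]. FALKON [5] reuses the same $M$ points to precondition the reduced system, so that $O(\log n)$ conjugate gradient steps suffice.

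The analysis in [5] has two stages. Twelve lemmas show that the iterates approach the exact Nyström estimator. The risk of that estimator is then imported from [4], where it has a long proof of its own. The later analyses of FALKON known to us keep this division [6, 7].

Here we give a direct proof that assumes no result on the risk of KRR or of Nyström regression. The distribution, the sample and the centers each define a regularized norm, and we show that these three norms are equivalent. Equivalence bounds the condition number. It also bounds the Nyström error, because the span of the centers contains the noiseless ridge fit on the centers, whose error is an ordinary regularization bias. The argument takes two deterministic lemmas and two probabilistic ones.

We obtain both main theorems of [5], Thm. 3 (basic rate) and Thm. 5 (fast rates). The second is proved as stated, with fewer centers. The first needs a correction: the number of centers must depend on the kernel bound $\kappa^2$ outside the logarithm, as the original proof already requires. Our version contains the printed one when $\kappa^2\le7.5$, and a counterexample shows that the printed one does not hold for every $\kappa$.

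Sect. 2 fixes the setting, Sect. 3 recalls the algorithm, and Sect. 4 states the results. Complete proofs are in the appendices.

## 2 Kernel Regression and Its Nyström Approximation

Let $(x_i,y_i)_{i=1}^n$ be independent samples from a distribution $\rho$ on $X\times\mathbb R$ with $\mathbb E y^2<\infty$. Let $K$ be a measurable positive definite kernel with $K(x,x)\le\kappa^2$, where $\kappa\ge1$. Its reproducing kernel Hilbert space $(\mathcal H,\langle\cdot,\cdot\rangle)$ is assumed separable, and $K_x=K(x,\cdot)$. As in [5], we assume that $\mathcal E(f)=\mathbb E(f(x)-y)^2$ has a minimizer $f_{\mathcal H}$ in $\mathcal H$. The excess risk is
$$\mathcal R(f)=\mathcal E(f)-\mathcal E(f_{\mathcal H}).$$

**Effective dimensions.** For an operator $\Sigma$ and $\lambda>0$, write $\Sigma_\lambda=\Sigma+\lambda I$. Let $C=\mathbb E\,K_x\otimes K_x$. We take $C\neq0$, since otherwise $\mathcal R\equiv0$. Set
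$$\mathcal N(\lambda)=\mathbb E\|C_\lambda^{-1/2}K_x\|^2=\operatorname{Tr}(CC_\lambda^{-1}),\qquad \mathcal N_\infty(\lambda)=\sup_x\|C_\lambda^{-1/2}K_x\|^2 .$$
Then $\mathcal N(\lambda)\le\mathcal N_\infty(\lambda)\le\kappa^2/\lambda$.

**Random projections.** KRR minimizes $\frac1n\sum_i(f(x_i)-y_i)^2+\lambda\|f\|^2$ over $\mathcal H$. Given centers $\tilde x_1,\dots,\tilde x_M$, the Nyström estimator minimizes it over $\mathcal H_M=\operatorname{span}\{K_{\tilde x_j}\}$. Its coefficients solve $H\alpha=z$, where
$$H=K_{nM}^\top K_{nM}+\lambda nK_{MM},\qquad z=K_{nM}^\top(y_1,\dots,y_n)^\top ,$$
with $(K_{nM})_{ij}=K(x_i,\tilde x_j)$ and $(K_{MM})_{ij}=K(\tilde x_i,\tilde x_j)$.

**Selecting the centers.** There are two schemes, each with a diagonal weight matrix $D$.

*Uniform sampling.* Choose $M\le n$ distinct indices uniformly, independently of the data, and let $D=I$.

*Approximate leverage scores.* Let $l_i=(K_{nn}(K_{nn}+\lambda nI)^{-1})_{ii}$, where $K_{nn}$ is the full kernel matrix. Suppose we have scores with $q^{-1}l_i\le\hat l_i\le q\,l_i$. Draw $i_1,\dots,i_M$ independently with probabilities $p_i\propto\hat l_i$, and let $\tilde x_j=x_{i_j}$ and $D_{jj}=(np_{i_j})^{-1/2}$. If the scores are accurate only on some event, its failure probability is added to $\delta$ in the results below.

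## 3 FALKON

We use the general form of the algorithm, which allows a singular $K_{MM}$. Let $k=\operatorname{rank}K_{MM}$. Choose $Q\in\mathbb R^{M\times k}$ with $Q^\top Q=I$, and invertible triangular matrices $T,A\in\mathbb R^{k\times k}$, such that
$$DK_{MM}D=QT^\top TQ^\top,\qquad A^\top A=\tfrac1MTT^\top+\lambda I. \tag{1}$$
Define
$$B=\tfrac1{\sqrt n}DQT^{-1}A^{-1},\qquad W=B^\top HB,\qquad f_\beta=\sum_{j=1}^M(B\beta)_jK_{\tilde x_j}\quad(\beta\in\mathbb R^k).$$
FALKON runs $t$ conjugate gradient steps on $W\beta=B^\top z$, starting from $\beta_0=0$, and returns $\hat f_{\lambda,M,t}=f_{\beta_t}$. If $k=0$, it returns $0$.

*Computations.* The cost is $O(nMt+M^3)$ in time and $O(M^2)$ in memory [5].

## 4 Theoretical Analysis

The two theorems below follow from one finite sample bound, Thm. 3 in Sect. D, which also allows unbounded outputs.

### 4.1 Main Result

**Theorem 1.** *Let $\delta\in(0,1]$, let $|y|\le a/2$ almost surely with $a>0$, and sample the centers uniformly. Suppose that $n\ge\|C\|^{-2}$ and*
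$$\lambda=\frac1{\sqrt n},\qquad M\ge10\kappa^2\sqrt n\,\log\frac{48\kappa^2n}{\delta},\qquad t\ge\frac12\log n+5+2\log(a+3\kappa).$$
*Then, with probability at least $1-\delta$,*
$$\mathcal R(\hat f_{\lambda,M,t})\le\frac{c_0\log^2(8/\delta)}{\sqrt n},$$
*where $c_0$ depends only on $a$, $\kappa$ and $\|f_{\mathcal H}\|$.*

This is Thm. 3 of [5], where the coefficient in the condition on $M$ is printed as $75$ in place of our $10\kappa^2$. Our condition is the weaker one when $\kappa^2\le7.5$, and in particular for normalized kernels such as the Gaussian.

For large $\kappa$ the printed coefficient is an oversight. The proof in [5] uses the condition $M\ge70[1+\mathcal N_\infty(\lambda)]\log\frac{48\kappa^2}{\lambda\delta}$, and $\mathcal N_\infty(\lambda)$ can be as large as $\kappa^2\sqrt n$. Prop. 1 in Sect. F shows that the printed statement itself can fail.

### 4.2 Fast rates and leverage score sampling

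Faster rates hold under two standard assumptions [1].

- The *source condition* is $f_{\mathcal H}=C^{r-1/2}g$, for some $r\in[1/2,1]$ and $g\in\mathcal H$.
- The *capacity condition* is $\mathcal N(\lambda)\le c_\gamma^2\lambda^{-\gamma}$ for all $\lambda>0$, for some $\gamma\in(0,1]$ and $c_\gamma>0$.

Both are automatic for $r=1/2$ and $\gamma=1$.

**Theorem 2.** *Let $\delta\in(0,1]$, let $|y|\le a/2$ almost surely with $a>0$, and assume the source and capacity conditions. There is $n_0$ such that the following holds for $n\ge n_0$. Take*
$$\lambda=n^{-\frac1{2r+\gamma}},\qquad t\ge\log n+5+2\log(a+3\kappa^2),$$
*and select the centers in one of two ways:*

1. *uniformly, with $M\ge20\,\mathcal N_\infty(\lambda)\log\frac{8\kappa^2}{\lambda\delta}$;*
2. *by $q$-approximate leverage scores, with $M\ge120\,q^2\mathcal N(\lambda)\log\frac{8\kappa^2}{\lambda\delta}$.*

*Then, with probability at least $1-\delta$,*
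$$\mathcal R(\hat f_{\lambda,M,t})\le c_0\log^2\frac8\delta\;n^{-\frac{2r}{2r+\gamma}}.$$
*The constants $n_0,c_0$ are independent of $n,M,t$, and $c_0$ is also independent of $\delta$.*

This contains Thm. 5 of [5], whose coefficients are $70[1+\mathcal N_\infty(\lambda)]$ and $220[2+q^2\mathcal N(\lambda)]$.

# Supplementary Materials

Sects. A–D contain the whole proof. Sect. E compares it with earlier work, and Sect. F gives the counterexample.

## A Definitions and Notation

Since $f_{\mathcal H}$ minimizes the quadratic functional $\mathcal E$,
$$\mathbb E\,(y-f_{\mathcal H}(x))K_x=0,\qquad \mathcal R(f)=\|C^{1/2}(f-f_{\mathcal H})\|^2 . \tag{2}$$
Define
$$\hat C=\frac1n\sum_{i}K_{x_i}\otimes K_{x_i},\qquad \hat G=\frac1M\sum_jD_{jj}^2\,K_{\tilde x_j}\otimes K_{\tilde x_j},\qquad \xi=\frac1n\sum_i(y_i-f_{\mathcal H}(x_i))K_{x_i}.$$
The sample and the centers give two inner products on $\mathcal H$,
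$$\langle f,h\rangle_n=\langle f,\hat C_\lambda h\rangle,\qquad\langle f,h\rangle_M=\langle f,\hat G_\lambda h\rangle .$$
Let $\Pi$ be the projection onto $\mathcal H_M$ that is orthogonal for $\langle\cdot,\cdot\rangle_n$. The KRR estimator is
$$\bar f=\hat C_\lambda^{-1}(\hat Cf_{\mathcal H}+\xi),\qquad\text{so that}\qquad\langle\bar f,h\rangle_n=\frac1n\sum_iy_ih(x_i)\quad\text{for all }h\in\mathcal H. \tag{3}$$

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the order of quadratic forms. Inversion reverses this order on positive invertible operators. We quote three general facts.

**(F1) Conjugate gradient** [8, Ch. 6]. Let $W$ be positive definite with condition number $\chi$, and let $\beta_*=W^{-1}w$. The $t$-th iterate from $0$ lies in $\operatorname{span}\{w,\dots,W^{t-1}w\}$ and satisfies
$$|W^{1/2}(\beta_t-\beta_*)|\le2\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^t|W^{1/2}\beta_*|.$$

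**(F2) Bernstein's inequality for operators** [9, Thm. 3.1 in the form displayed after (3.9), and Sect. 3.2]. Let $Z_1,\dots,Z_m$ be independent, centered, self-adjoint Hilbert–Schmidt operators on $\mathcal H$ with $\|Z_i\|\le L$. Let $V=\sum_i\mathbb EZ_i^2$ satisfy $\|V\|\le v$. If $u>0$ and $u^2\ge v+Lu/3$, then
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|>u\Big)\le14\,\frac{\operatorname{Tr}V}{v}\exp\Big(-\frac{u^2/2}{v+Lu/3}\Big).$$

**(F3) Bernstein's inequality for vectors** [10]. Let $\zeta_1,\dots,\zeta_n\in\mathcal H$ be i.i.d. and centered, with $\mathbb E\|\zeta_i\|^p\le\frac12p!\,vL^{p-2}$ for all integers $p\ge2$. For $0<\eta\le1/2$, with probability at least $1-\eta$,
$$\Big\|\frac1n\sum_i\zeta_i\Big\|\le2\Big(\frac Ln+\sqrt{\frac vn}\Big)\log\frac2\eta .$$

## B Analytic Results

This section is deterministic. The first lemma translates the matrices of the algorithm into the two norms.

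**Lemma 1.** *The map $\beta\mapsto f_\beta$ is a bijection from $\mathbb R^k$ to $\mathcal H_M$, and*
$$|\beta|^2=n\|f_\beta\|_M^2,\qquad\beta^\top W\beta=n\|f_\beta\|_n^2,\qquad\beta^\top B^\top z=n\langle\bar f,f_\beta\rangle_n. \tag{4}$$
*Consequently, if $\chi$ is the condition number of $W$,*
$$\|\hat f_{\lambda,M,t}-\Pi\bar f\|_n\le2\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^t\|\bar f\|_n. \tag{5}$$

*Proof.* By (1), $\sqrt n\,DK_{MM}B=QT^\top A^{-1}$ and $nB^\top K_{MM}B=A^{-\top}A^{-1}$. Hence
$$n\|f_\beta\|_M^2=\frac nM|DK_{MM}B\beta|^2+\lambda n\,\beta^\top B^\top K_{MM}B\beta=\beta^\top A^{-\top}\Big(\frac1MTT^\top+\lambda I\Big)A^{-1}\beta=|\beta|^2 .$$
The map is therefore injective, and it is onto because $\dim\mathcal H_M=k$. The other two identities follow from the definitions of $H$ and $z$, together with (3).

By (4), $W$ is positive definite, and solving $W\beta=B^\top z$ amounts to minimizing $\|f_\beta-\bar f\|_n^2$. Thus the exact solution is $f_{\beta_*}=\Pi\bar f$, the Nyström estimator. Now (5) follows from (F1) and $\|\Pi\bar f\|_n\le\|\bar f\|_n$. ∎

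The second lemma is the central step. It bounds the risk of FALKON by a noise term, a bias term and an optimization term, none of which involves the centers.

**Lemma 2.** *Suppose that*
$$C_\lambda\preceq2\hat C_\lambda,\qquad\tfrac13\hat G_\lambda\preceq\hat C_\lambda\preceq3\hat G_\lambda. \tag{6}$$
*Then, for $t\ge2$,*
$$\mathcal R(\hat f_{\lambda,M,t})^{1/2}\le3\|C_\lambda^{-1/2}\xi\|+\tfrac{13}2\,\lambda\|C_\lambda^{-1/2}f_{\mathcal H}\|+2^{2-t}\kappa\|f_{\mathcal H}\|.$$

*Proof.* By (6), every $h\in\mathcal H$ satisfies
$$\|\hat C_\lambda^{-1}h\|_n^2=\langle h,\hat C_\lambda^{-1}h\rangle\le2\|C_\lambda^{-1/2}h\|^2,\qquad\|\hat G_\lambda^{-1}h\|_n^2\le3\langle h,\hat G_\lambda^{-1}h\rangle\le18\|C_\lambda^{-1/2}h\|^2. \tag{7}$$

The range of $\hat G$ lies in $\mathcal H_M$. Therefore $I-\Pi$ annihilates the noiseless ridge fit on the centers,
$$\hat G\hat G_\lambda^{-1}f_{\mathcal H}=f_{\mathcal H}-\lambda\hat G_\lambda^{-1}f_{\mathcal H}.$$
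Since $\bar f-f_{\mathcal H}=\hat C_\lambda^{-1}(\xi-\lambda f_{\mathcal H})$, we obtain the identity
$$\Pi\bar f-f_{\mathcal H}=\Pi\hat C_\lambda^{-1}\xi-\lambda\Big[\Pi\hat C_\lambda^{-1}f_{\mathcal H}+(I-\Pi)\hat G_\lambda^{-1}f_{\mathcal H}\Big]. \tag{8}$$
The two terms in brackets are orthogonal for $\langle\cdot,\cdot\rangle_n$, so (7) gives
$$\|\Pi\bar f-f_{\mathcal H}\|_n\le\sqrt2\,\|C_\lambda^{-1/2}\xi\|+\sqrt{20}\,\lambda\|C_\lambda^{-1/2}f_{\mathcal H}\|. \tag{9}$$

By (4) and (6), the spectrum of $W$ lies in $[1/3,3]$, so $\chi\le9$. Also $\|\hat C_\lambda^{-1/2}\hat C\|\le\|\hat C\|^{1/2}\le\kappa$. Thus (5), (3) and (7) give
$$\|\hat f_{\lambda,M,t}-\Pi\bar f\|_n\le2^{1-t}\Big(\kappa\|f_{\mathcal H}\|+\sqrt2\,\|C_\lambda^{-1/2}\xi\|\Big). \tag{10}$$
Finally, $\mathcal R(f)^{1/2}\le\sqrt2\,\|f-f_{\mathcal H}\|_n$ by (2) and (6). Add (9) and (10), and use $2^{1-t}\le1/2$ and $\sqrt{40}<13/2$. ∎

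## C Probabilistic Estimates

It remains to establish (6) and to bound the noise term. One lemma serves for the sample and for both kinds of centers.

**Lemma 3.** *Let $v_1,\dots,v_m\in\mathcal H$ be i.i.d., and put $\Sigma=\mathbb E\,v_1\otimes v_1$ and $\hat\Sigma=\frac1m\sum_iv_i\otimes v_i$. Suppose that $\operatorname{Tr}\Sigma\le\kappa^2$, that $\|\Sigma_\lambda^{-1/2}v_1\|^2\le L$ almost surely, and that $m\ge5L>0$. Then*
$$\tfrac12\Sigma_\lambda\preceq\hat\Sigma_\lambda\preceq\tfrac32\Sigma_\lambda$$
*except with probability at most $14(\kappa^2/\lambda)e^{-m/(10L)}$.*

*Proof.* Let $Y_i=\Sigma_\lambda^{-1/2}v_i\otimes\Sigma_\lambda^{-1/2}v_i$ and $Z_i=Y_i-\mathbb EY_i$. The conclusion is equivalent to $\|\sum_iZ_i\|\le m/2$. Since $0\preceq Y_i\preceq LI$, we have $\|Z_i\|\le L$ and
$$\mathbb EZ_i^2\preceq\mathbb EY_i^2\preceq L\,\Sigma\Sigma_\lambda^{-1}.$$
Apply (F2) with $v=mL$ and $u=m/2$, which is allowed because $m\ge14L/3$. Then $\operatorname{Tr}V/v\le\kappa^2/\lambda$, and the exponent is $-3m/(28L)\le-m/(10L)$. ∎

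We allow the same noise as [5]: for some $0\le\sigma\le b$, almost surely,
$$\mathbb E\big[\,|y-f_{\mathcal H}(x)|^p\mid x\big]\le\tfrac12p!\,\sigma^2b^{p-2}\qquad\text{for all integers }p\ge2. \tag{11}$$
From now on write $\mathcal N=\mathcal N(\lambda)$, $\mathcal N_\infty=\mathcal N_\infty(\lambda)$ and $\ell=\log\frac{56\kappa^2}{\lambda\delta}$. The conditions on the parameters are
$$0<\lambda\le\|C\|,\qquad n\ge10\,\mathcal N_\infty\ell,\qquad M\ge\begin{cases}10\,\mathcal N_\infty\ell&\text{(uniform sampling),}\\60\,q^2\mathcal N\ell&\text{(leverage scores).}\end{cases} \tag{12}$$

**Lemma 4.** *Let $\delta\in(0,1]$, and assume (11) and (12). With probability at least $1-\delta$, the inequalities (6) hold and*
$$\|C_\lambda^{-1/2}\xi\|\le2\Big(\frac{b\sqrt{\mathcal N_\infty}}n+\sqrt{\frac{\sigma^2\mathcal N}n}\Big)\log\frac8\delta .$$

*Proof.* Since $\lambda\le\|C\|\le\kappa^2$, we have $\mathcal N\ge1/2$ and $\ell\ge\log(56/\delta)$. Whenever $m\ge10L\ell$, Lemma 3 applies and fails with probability at most $\delta/4$. We discard at most four events, each of probability at most $\delta/4$.

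*The noise.* The vectors $\zeta_i=(y_i-f_{\mathcal H}(x_i))C_\lambda^{-1/2}K_{x_i}$ are centered by (2). By (11), they satisfy the hypothesis of (F3) with $v=\sigma^2\mathcal N$ and $L=b\sqrt{\mathcal N_\infty}$. Take $\eta=\delta/4$.

*The sample.* Lemma 3 with $v_i=K_{x_i}$ and $L=\mathcal N_\infty$ gives $\frac12C_\lambda\preceq\hat C_\lambda\preceq\frac32C_\lambda$.

*Uniform centers.* The indices are distinct and independent of the data, so the centers are themselves an i.i.d. sample. The same application of Lemma 3 gives $\frac12C_\lambda\preceq\hat G_\lambda\preceq\frac32C_\lambda$, and (6) follows.

*Leverage score centers.* Let $u_i=\|C_\lambda^{-1/2}K_{x_i}\|^2$. Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb Ee^{u_i/\mathcal N_\infty}\le e^{2\mathcal N/\mathcal N_\infty}$. By Markov's inequality, $\frac1n\sum_iu_i\le3\mathcal N$ except with probability at most $e^{-n\mathcal N/\mathcal N_\infty}\le e^{-5\ell}\le\delta/4$.

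Apply the identity $SS^*(SS^*+\lambda I)^{-1}=S(S^*S+\lambda I)^{-1}S^*$ to $Sf=n^{-1/2}(f(x_i))_i$. It gives
$$l_i=\tfrac1n\|\hat C_\lambda^{-1/2}K_{x_i}\|^2\le\tfrac2nu_i,\qquad\text{hence}\qquad\sum_il_i\le6\mathcal N.$$
Condition on such a sample and on the scores. The vectors $v_j=D_{jj}K_{\tilde x_j}$ are then i.i.d. Their second moment is $\hat C$, because $p_i=0$ only when $K_{x_i}=0$. Moreover,
$$\|\hat C_\lambda^{-1/2}v_j\|^2=\frac{l_{i_j}}{p_{i_j}}\le q^2\sum_il_i\le6q^2\mathcal N .$$
Lemma 3 with $L=6q^2\mathcal N$ gives $\frac12\hat C_\lambda\preceq\hat G_\lambda\preceq\frac32\hat C_\lambda$, and again (6) follows. ∎

## D Proof of Main Results

**Theorem 3.** *Let $\delta\in(0,1]$. Assume (11), (12) and the source condition, and let $R>0$ satisfy $R\ge\|g\|$. If $t\ge2$ and $2^t\ge8\kappa\|f_{\mathcal H}\|/(R\lambda^r)$, then, with probability at least $1-\delta$,*
$$\mathcal R(\hat f_{\lambda,M,t})^{1/2}\le6\Big(\frac{b\sqrt{\mathcal N_\infty}}n+\sqrt{\frac{\sigma^2\mathcal N}n}\Big)\log\frac8\delta+7R\lambda^r .$$

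*Proof.* Since $1/2\le r\le1$,
$$\lambda\|C_\lambda^{-1/2}f_{\mathcal H}\|\le R\lambda\sup_{\tau\ge0}(\tau+\lambda)^{r-1}=R\lambda^r .$$
The condition on $t$ gives $2^{2-t}\kappa\|f_{\mathcal H}\|\le\frac12R\lambda^r$. Insert these two bounds and Lemma 4 into Lemma 2. ∎

For $t\ge2$, this contains the general bound of [5, Thm. 8]. In the next two proofs we take $R=\max(1,\|g\|)$. Bounded outputs satisfy (11) with $\sigma=b=a/2+\kappa\|f_{\mathcal H}\|$.

**Proof of Theorem 1.** Take $r=1/2$ and $g=f_{\mathcal H}$. We have $n\ge M>36$, and hence $\ell\le\log(48\kappa^2n/\delta)$. Since $\mathcal N_\infty\le\kappa^2\sqrt n$, it follows that $n\ge M\ge10\,\mathcal N_\infty\ell$, so (12) holds. Also $t\ge5$ and $2^t\ge e^{t/2}\ge8\kappa n^{1/4}$. Thm. 3 gives
$$\mathcal R(\hat f_{\lambda,M,t})^{1/2}\le\Big(6\kappa b\,(1+n^{-1/2})\log\frac8\delta+7R\Big)n^{-1/4}.$$
The claim follows with $c_0=49(\kappa b+R)^2$. ∎

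**Proof of Theorem 2.** Since $2r+\gamma>1$, the product $n\lambda$ grows as a positive power of $n$. Choose $n_0$ so that $\lambda\le\|C\|$ and $n\lambda\ge10\kappa^2\ell$ for all $n\ge n_0$. Then $\ell\le2\log\frac{8\kappa^2}{\lambda\delta}$, so (12) holds.

We have $\|f_{\mathcal H}\|\le\kappa R$ and $\lambda^{-r}\le\sqrt n$. The conditions on $t$ in Thm. 3 therefore follow from $t\ge5$ and $2^t\ge e^{t/2}\ge8\kappa^2\sqrt n$.

Finally, $1/n=\lambda^{2r+\gamma}$ and $\lambda\le1$ give $\sqrt{\mathcal N_\infty}/n\le\kappa\lambda^r$ and $\sqrt{\mathcal N/n}\le c_\gamma\lambda^r$. Thm. 3 yields the claim with $c_0=(6b(\kappa+c_\gamma)+7R)^2$. ∎

## E Longer Comparison with Previous Work

**What is removed.** The table sets the steps of the original proof beside their replacements.

| Step | In [5] | Here |
|---|---|---|
| Risk of the Nyström estimator | Imported from [4, Prop. 2] | Identity (8) and bound (7) |
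| Condition number and iteration error | Lemmas 1–8, through partial isometries | Lemma 1 |
| Events involving the centers | One for the preconditioner, another inside [4] | One, giving (6) |
| Sum of the leverage scores | Imported from [4, Prop. 1] | One scalar exponential moment |
| Initial error of the iteration | Concentration of $\frac1n\sum_iy_i^2$ | The existing noise term, in (10) |

The proof for FALKON-BLESS [6, App. B] also bounds the risk by that of the Nyström estimator and then treats the latter separately. The analysis of ParK [7] adapts both stages to fixed design. Marteau-Ferey, Bach and Rudi [11] study a Newton method for more general losses, again with separate results for the projection and the preconditioner. Lin and Cevher [12] and Wang and Wang [13] cover wider source conditions for other projected estimators, using separate bounds on the projection error. Our proof needs no operator norm bound on that error and no interpolation inequality for operators. The source condition enters only through the scalar estimate in the proof of Thm. 3.

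**What is borrowed.** The ingredients have the following precedents.

- The operator $\hat G$, the matrix calculation in Lemma 1, the use of the energy norm, and the application of operator concentration to weighted centers come from [5].
- Viewing a restricted least squares solution as an orthogonal projection is Céa's lemma from the theory of Galerkin methods. It is stated for regularized kernel problems in [14].
- Approximation by a noiseless ridge fit on sampled features is used by Bach [15]. The principle that a regularized spectral approximation controls the Nyström subspace underlies [2, 3, 4, 16].
- The treatment of the noise follows [1, 4], and the bias $\lambda\|C_\lambda^{-1/2}f_{\mathcal H}\|$ appears in [11].

Our contribution is to join these through identity (8), so that the single comparison (6) controls both the approximation and the optimization error.

## F The Dependence on the Kernel Bound

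This section is not used in the proofs above. It shows that [5, Thm. 3] needs the correction discussed in Sect. 4.1.

**Proposition 1.** *Let $X=\{1,2,\dots\}$ carry masses $\rho_x\propto x^{-4/3}$. Let $y\equiv1$ and $K(x,x')=1+s\mathbf 1_{x=x'}$, with $s=2\cdot10^8$. Take uniform centers and*
$$\lambda=n^{-1/2},\qquad M=(75+o(1))\sqrt n\log n,\qquad1\le t\le\log n .$$
*Then $\mathcal R(\hat f_{\lambda,M,t})\ge n^{-1/5}/s$ with probability tending to one.*

Here $\kappa^2=1+s$, and $\mathcal H$ is the sum of the constants and $\ell^2(X)$, so $f_{\mathcal H}=1$. For fixed $\delta$ and large $n$, the smallest $M$ and $t$ allowed in [5, Thm. 3] meet the conditions of the proposition. The rate $n^{-1/2}$ claimed there therefore fails.

*Proof.* Throughout, $n$ is large.

*Step 1: the iterate is a polynomial in the sample frequency.* Let $\hat\rho_x$ and $\tilde\rho_x$ be the relative frequencies of $x$ in the sample and among the centers. Put
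$$w_x=1+s\hat\rho_x/\lambda,\qquad d_x=1+s\tilde\rho_x/\lambda.$$
By (F1), $\hat f_{\lambda,M,t}$ is a linear combination of $h_j=f_{W^{j-1}B^\top z}$ for $1\le j\le t$. Polarizing (4) gives, for $u\in\mathcal H_M$ and $j\ge1$,
$$\langle h_1,u\rangle_M=\frac1n\sum_iu(x_i),\qquad\langle h_{j+1},u\rangle_M=\langle h_j,u\rangle_n .$$
Take $u=K_x-K_{x'}=s(\mathbf 1_x-\mathbf 1_{x'})$ for two centers $x,x'$, and set $h_0=1$. We find constants $\theta_j$ such that
$$d_xh_{j+1}(x)=w_xh_j(x)+\theta_j\qquad\text{for every center }x\text{ and every }j\ge0 .$$

At points occurring exactly $m\in\{1,2\}$ times among the centers, $d_x$ equals $d^{(m)}=1+sm/(\lambda M)$. The recursion shows that, at these points,
$$1-\hat f_{\lambda,M,t}(x)=\pi_m(w_x),$$
where $\pi_m$ is a polynomial of degree at most $t$ and $d^{(m)}(1-\pi_m(0))$ does not depend on $m$. Hence
$$d^{(2)}\pi_2(0)-d^{(1)}\pi_1(0)=\frac s{\lambda M}.$$
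Since $\lambda M$ is of order $\log n$, we have $|\pi_m(0)|\ge n^{-o(1)}$ for at least one $m\in\{1,2\}$.

*Step 2: this polynomial is large on an interval.* Let $J_0=[2,\,2\cdot10^4]$. For a polynomial $\pi$ of degree at most $t$, the classical inequalities of Chebyshev and A. Markov give
$$|\pi(0)|\le\Big(\frac{101}{99}\Big)^t\max_{J_0}|\pi|,\qquad\max_{J_0}|\pi'|\le\frac{2t^2}{|J_0|}\max_{J_0}|\pi| .$$
Note that $(101/99)^t\le n^{0.021}$. Divide $J_0$ into $4t^2$ equal cells. On a cell containing a maximizer of $|\pi_m|$,
$$|\pi_m|\ge\tfrac12\max_{J_0}|\pi_m|\ge n^{-0.03}.$$

*Step 3: every cell contains many centers.* For a cell $J$, let $X_J$ be the set of $x$ for which $1+s\rho_x/\lambda$ lies in the middle third of $J$. Uniformly over the cells,
$$|X_J|\ge n^{3/8-o(1)},\qquad\lambda/s\le\rho_x\le10^{-4}\lambda\quad(x\in X_J).$$
These sets contain $O(n^{3/8})$ points in total, each with $n\rho_x\ge\sqrt n/s$. By Chernoff's inequality and a union bound, with probability tending to one all of them satisfy $|\hat\rho_x/\rho_x-1|\le n^{-1/8}$. In that case $w_x\in J$ for every cell $J$ and every $x\in X_J$.

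For $m\in\{1,2\}$, let $N_{J,m}$ count the points of $X_J$ occurring exactly $m$ times among the centers. The centers are i.i.d., and $2\le M\rho_x\le0.008\log n$ on $X_J$. So each point is counted with probability
$$\binom Mm\rho_x^m(1-\rho_x)^{M-m}\ge n^{-0.01},$$
and $\mathbb EN_{J,m}\ge2n^{0.36}$. Changing one center changes $N_{J,m}$ by at most $2$, so its variance is at most $2M$ by the Efron–Stein inequality. Thus all $8t^2$ counts are at least $n^{0.36}$, except with probability at most $16t^2Mn^{-0.72}\to0$.

On these events, the index $m$ of Step 1 and the cell of Step 2 give
$$\mathcal R(\hat f_{\lambda,M,t})=\sum_x\rho_x\big(1-\hat f_{\lambda,M,t}(x)\big)^2\ge n^{0.36}\cdot\frac\lambda s\cdot n^{-0.06}=\frac{n^{-1/5}}s.\qquad∎$$
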